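# A Short Proof of Strong Convergence of a General Iterative Method for a Variational Inequality and an Infinite Family of Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Wangkeeree and Kamraksa (2009) on approximating a common fixed point of countably many nonexpansive mappings in a Hilbert space that also solves an inverse-strongly monotone variational inequality. The proof shows that every sufficiently late step either shrinks the distance to the solution by a prescribed factor or ends close to the solution. It needs no preliminary boundedness or asymptotic regularity, no limit $W$-mapping, and no auxiliary lemma on real sequences. Two corrections to the original statement are made. The upper bound on the viscosity coefficient must be strict, as an example shows. The iterates must also stay in the domain, which we ensure by a projection that is inactive whenever the original iteration is defined. The conditions on successive differences of the parameters are not needed.

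## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $P_C$ be the metric projection onto $C$. The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence, and $F(T)$ is the fixed point set of a mapping $T$. We use the following terms.

(i) $T:C\to C$ is *nonexpansive* if $\|Tu-Tv\|\le\|u-v\|$ for all $u,v\in C$.

(ii) $f:C\to H$ is a *$\rho$-contraction*, where $0<\rho<1$, if $\|f(u)-f(v)\|\le\rho\|u-v\|$ for all $u,v\in C$.

(iii) $B:C\to H$ is *$\alpha$-inverse-strongly monotone*, where $\alpha>0$, if $\langle Bu-Bv,u-v\rangle\ge\alpha\|Bu-Bv\|^2$ for all $u,v\in C$.

(iv) A bounded linear operator $A$ on $H$ is *strongly positive* with coefficient $\bar\gamma>0$ if $\langle Ah,h\rangle\ge\bar\gamma\|h\|^2$ for all $h\in H$.

For $M:C\to H$ we put
$$\mathrm{VI}(M,C)=\{u\in C:\langle Mu,v-u\rangle\ge0\ \text{for all } v\in C\}.$$

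Building on the viscosity method of Moudafi [1], Marino and Xu [2] proved strong convergence of the scheme
$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nA)Tx_n \tag{1.1}$$
under suitable conditions on its parameters. Takahashi and Toyoda [3] and Iiduka and Takahashi [4] used the step $P_C(I-\lambda_nB)$ to reach a point of $F(T)\cap\mathrm{VI}(B,C)$. For nonexpansive mappings $T_1,T_2,\ldots$ of $C$ into itself and weights $\mu_k\in(0,1)$, Shimoji and Takahashi [5] studied the mappings
$$U_{n,n+1}=I,\qquad U_{n,k}=\mu_kT_kU_{n,k+1}+(1-\mu_k)I\quad(1\le k\le n),\qquad W_n=U_{n,1}. \tag{1.2}$$

Wangkeeree and Kamraksa [6] combined these constructions. From $x_n\in C$ they compute
$$
\begin{aligned}
z_n&=\gamma_nx_n+(1-\gamma_n)W_nx_n,\\
y_n&=\beta_nx_n+(1-\beta_n)W_nz_n,\\
t_n&=P_C(y_n-\lambda_nBy_n),
\end{aligned}\tag{1.3}
$$
and take as the next iterate
$$\hat x_n=\alpha_n\gamma f(x_n)+\delta_nx_n+\big((1-\delta_n)I-\alpha_nA\big)t_n. \tag{1.4}$$
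Their main result [6, Theorem 3.1] asserts strong convergence to a point of
$$F:=\bigcap_{k=1}^\infty F(T_k)\cap\mathrm{VI}(B,C),$$
which is assumed nonempty. The hypotheses are that $A$ is strongly positive and self-adjoint with $\|A\|\le1$, that $f(C)\subset C$, $\sup_k\mu_k<1$ and $0<\gamma\le\bar\gamma/\rho$, and that $\alpha_n,\beta_n,\gamma_n,\delta_n\in[0,1]$ and $\lambda_n$ satisfy:

- (C1) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;
- (C2) $0<\liminf_n\delta_n\le\limsup_n\delta_n<1$;
- (C3) $(1+\beta_n)\gamma_n-2\beta_n>d$ for some $d\in(0,1)$;
- (C4) $\beta_{n+1}-\beta_n\to0$ and $\gamma_{n+1}-\gamma_n\to0$;
- (C5) $\sum_n|\lambda_{n+1}-\lambda_n|<\infty$ and $\lambda_n\in[a,b]\subset(0,2\alpha)$.

(In [6] the letter $\alpha$ also denotes the contraction constant $\rho$.)

Two points in this statement need correction. First, it is false for $\gamma=\bar\gamma/\rho$ (Example 3.3). The proof in [6] divides by $\bar\gamma-\gamma\rho$, so the strict inequality is evidently intended. Second, $\hat x_n$ may lie outside $C$, and then the next step is undefined. We therefore set
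$$x_1\in C,\qquad x_{n+1}=P_C\hat x_n. \tag{1.5}$$
Whenever the sequence of [6] is defined, it coincides with (1.5).

The proof in [6] compares consecutive steps. It uses lemmas of Suzuki [7] and Xu [8], the limit of the mappings $W_n$, Opial's condition and maximal monotonicity. A more economical approach is now available. It combines strong nonexpansiveness, which goes back to Bruck and Reich [9], with Maingé's idea [10] of examining the indices at which the distance to the solution increases; see also [11]. Abstract convergence theorems for sequences of mappings are given by Aoyama and Kohsaka [12] and by Aoyama and Kimura [13], who also treat $W$-mappings.

The closest work known to us is that of Sulaver [14], on a different viscosity scheme involving $W_n$. There the limit mapping, the condition $\sup_k\mu_k<1$ and the variation conditions are already avoided. The argument derives weighted estimates for the residuals $\|T_kx-x\|$, applies the demiclosedness principle, proves boundedness, and then treats separately the cases in which the distance to the solution is or is not eventually monotone.

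In this paper we shorten that route. For the limit $q$, a fixed $\sigma>0$ and each $\varepsilon>0$, we prove directly that
$$\|x_{n+1}-q\|\le\max\{\varepsilon,\ (1-\sigma\alpha_n)\|x_n-q\|\}\quad\text{for all large }n. \tag{1.6}$$
Convergence follows at once. Along the indices that violate (1.6), one inequality supplies boundedness, a vanishing loss of distance in (1.3), and the final contradiction. Moreover, one description of $F$ by half-spaces handles $B$ and all the $T_k$ together.

The choice of indices is a variant of Maingé's idea, and descent outside a small ball is familiar from the hybrid steepest descent method [15]. Our contribution is the shorter proof. The weaker parameter conditions are a by-product, in line with [12, 14].

## 2. Preliminaries

From now on the $T_k:C\to C$ are nonexpansive, $\mu_k\in(0,1)$, $B:C\to H$ is $\alpha$-inverse-strongly monotone, and $F\ne\emptyset$. We take for granted Banach's contraction principle, basic facts on weak convergence, the nonexpansiveness of $P_C$, and the characterization
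$$u=P_Cx\iff u\in C\ \text{ and }\ \langle x-u,v-u\rangle\le0\quad\text{for all }v\in C. \tag{2.1}$$

The first lemma is Minty's device [16], applied to nonexpansive mappings as in Browder [17]. The second is a familiar estimate for inverse-strongly monotone mappings; compare [18].

**Lemma 2.1.** *A point $w\in C$ belongs to $F$ if and only if*
$$\langle Mv,w-v\rangle\le0\quad\text{for all }v\in C\text{ and all }M\in\{B,\,I-T_1,\,I-T_2,\ldots\}. \tag{2.2}$$
*In particular, $F$ is closed and convex.*

*Proof.* Each such $M$ is monotone and continuous. If $w\in\mathrm{VI}(M,C)$, then $\langle Mv,w-v\rangle\le\langle Mw,w-v\rangle\le0$. Conversely, take $v=w+s(u-w)$ in (2.2), with $u\in C$ and $0<s\le 1$. Dividing by $s$ and letting $s\downarrow0$ gives $\langle Mw,u-w\rangle\ge0$. Finally, $\mathrm{VI}(I-T_k,C)=F(T_k)$, as one sees by taking $u=T_kw$. $\square$

**Lemma 2.2.** *Let $y,v\in C$, $\lambda>0$ and $t=P_C(y-\lambda By)$. Then*
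$$\langle Bv,t-v\rangle\le\frac1\lambda\langle y-t,t-v\rangle+\frac1{4\alpha}\|y-t\|^2. \tag{2.3}$$

*Proof.* By (2.1), $\langle By,t-v\rangle\le\lambda^{-1}\langle y-t,t-v\rangle$. Writing $t-v=(t-y)+(y-v)$, we also have
$$\langle Bv-By,t-v\rangle\le\|Bv-By\|\,\|y-t\|-\alpha\|Bv-By\|^2\le\frac1{4\alpha}\|y-t\|^2.$$
Add the two inequalities. $\square$

The next lemma says that the steps (1.3) bring a point appreciably closer to $q\in F$ unless that point is, in the weak limit, already in $F$. Inequality (2.5) in its proof is a form of the one-level estimate in the proof of [14, Theorem 3.1].

**Lemma 2.3.** *Let $q\in F$, let $\beta_n,\gamma_n\in[0,1]$ with $\limsup_n\beta_n<1$, and let $\lambda_n\in[a,b]\subset(0,2\alpha)$. Given any sequence $\{x_n\}$ in $C$, define $z_n,y_n,t_n$ by (1.3).*

(1) *Each of $z_n,y_n,t_n$ is at distance at most $\|x_n-q\|$ from $q$.*

(2) *If $x_n\rightharpoonup w$ and $\|x_n-q\|-\|t_n-q\|\to0$ along an infinite set $J$ of indices, then $t_n-x_n\to0$ along $J$, and $w\in F$.*

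*Proof.* Put $D(x,u)=\|x-q\|^2-\|u-q\|^2$. If $u=(1-s)x+sv$ with $s\in[0,1]$, expanding the squares gives
$$D(x,u)=sD(x,v)+s(1-s)\|x-v\|^2\ge sD(x,v)+(1-s)\|x-u\|^2. \tag{2.4}$$
Since $T_k$ does not increase the distance to $q$, it follows that for $x\in C$ and $k\le n$,
$$D(x,U_{n,k}x)\ge\mu_kD(x,U_{n,k+1}x)+(1-\mu_k)\|x-U_{n,k}x\|^2. \tag{2.5}$$
All terms here are nonnegative, by downward induction on $k$.

We now follow the three lines of (1.3):
$$
\begin{aligned}
D(x_n,z_n)&\ge(1-\gamma_n)D(x_n,W_nx_n)\ge(1-\mu_1)\|x_n-z_n\|^2,\\
D(x_n,y_n)&\ge(1-\beta_n)\big[D(x_n,z_n)+D(z_n,W_nz_n)\big],\\
D(y_n,t_n)&=\|y_n-t_n\|^2+2\langle y_n-t_n,t_n-q\rangle\ge\Big(1-\frac b{2\alpha}\Big)\|y_n-t_n\|^2.
\end{aligned}\tag{2.6}
$$
The first line uses (2.4), then (2.5) with $k=1$ and $\|x_n-z_n\|=(1-\gamma_n)\|x_n-W_nx_n\|$. The second uses (2.4). The third uses (2.3) with $v=q$, whose left side is then nonnegative. This proves (1).

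For (2), all limits are taken along $J$, where $\{x_n\}$ is bounded. By hypothesis $D(x_n,y_n)+D(y_n,t_n)=D(x_n,t_n)\to0$, so (2.6) gives
$$x_n-z_n\to0,\qquad y_n-t_n\to0,\qquad D(z_n,U_{n,1}z_n)\to0.$$
By (2.5) and induction on $k$, we have $D(z_n,U_{n,k}z_n)\to0$ and
$$U_{n,k}z_n-z_n\to0\quad\text{for every fixed }k. \tag{2.7}$$
The case $k=1$ yields $y_n-x_n=(1-\beta_n)(W_nz_n-x_n)\to0$. Hence $t_n-x_n\to0$.

It remains to verify (2.2) for $w$, which lies in $C$ because $C$ is weakly closed. For $M=B$, pass to the limit in (2.3) with $(y,t,\lambda)=(y_n,t_n,\lambda_n)$, using $t_n\rightharpoonup w$ and $\lambda_n\ge a$. For $M=I-T_k$, put $p_n=U_{n,k+1}z_n$. By (2.7), $p_n-z_n\to0$ and
$$T_kp_n-z_n=\mu_k^{-1}(U_{n,k}z_n-z_n)\to0.$$
Thus $p_n\rightharpoonup w$ and $Mp_n\to0$. Monotonicity gives $\langle Mv,p_n-v\rangle\le\langle Mp_n,p_n-v\rangle\to0$, which proves (2.2). $\square$

## 3. Main Results

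**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $T_k:C\to C$ $(k\ge1)$ be nonexpansive and $B:C\to H$ be $\alpha$-inverse-strongly monotone, with $F=\bigcap_kF(T_k)\cap\mathrm{VI}(B,C)\ne\emptyset$. Let $f:C\to H$ be a $\rho$-contraction, let $A$ be a strongly positive bounded linear operator with coefficient $\bar\gamma$, and let $0<\gamma<\bar\gamma/\rho$. Suppose that $\mu_k\in(0,1)$, that $\alpha_n,\beta_n,\gamma_n,\delta_n\in[0,1]$, and that*

- (H1) *$\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*
- (H2) *$\limsup_n\beta_n<1$ and $\limsup_n\delta_n<1$;*
- (H3) *$\lambda_n\in[a,b]$ for some $0<a\le b<2\alpha$.*

*Then the sequences $\{x_n\}$, $\{y_n\}$, $\{z_n\}$ defined by (1.2)–(1.5) converge strongly to the unique point $q$ with $q=P_F(\gamma f+I-A)q$. Equivalently, $q$ is the unique point of $F$ such that*
$$\langle\gamma f(q)-Aq,p-q\rangle\le0\quad\text{for all }p\in F. \tag{3.1}$$

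*Proof.* Fix $\eta$ with $\gamma\rho<\eta<\bar\gamma$, and put $\sigma=(\eta-\gamma\rho)/2$. For $h\in H$ we have $\|h-\tau Ah\|^2\le(1-2\tau\bar\gamma+\tau^2\|A\|^2)\|h\|^2$ when $\tau\ge0$. Hence
$$\|I-\tau A\|\le1-\tau\eta\quad\text{for all sufficiently small }\tau\ge0. \tag{3.2}$$
For small $\tau>0$, the mapping $P_F(I-\tau A+\tau\gamma f)$ is therefore a contraction of $F$, with constant $1-2\sigma\tau$. By (2.1), its fixed points are exactly the solutions of (3.1) in $F$, for every $\tau>0$ and in particular for $\tau=1$. So $q$ exists and is unique.

Put
$$g=\gamma f(q)-Aq,\qquad r_n=\|x_n-q\|,\qquad e_n=r_n-\|t_n-q\|.$$
By Lemma 2.3(1), $e_n\ge0$. By (H1) and (H2), there is $\theta>0$ such that, for all large $n$, we have $1-\delta_n-\alpha_n\eta\ge\theta$ and $\sigma\alpha_n\le1$, and (3.2) holds with $\tau=\alpha_n/(1-\delta_n)$. We consider only such $n$. From (1.4),
$$\hat x_n-q-\alpha_ng=\alpha_n\gamma\big(f(x_n)-f(q)\big)+\delta_n(x_n-q)+\big((1-\delta_n)I-\alpha_nA\big)(t_n-q).$$
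The norm of the right side is at most
$$\alpha_n\gamma\rho\,r_n+\delta_nr_n+(1-\delta_n-\alpha_n\eta)(r_n-e_n)\le(1-2\sigma\alpha_n)r_n-\theta e_n.$$
Since $r_{n+1}^2\le\langle\hat x_n-q,x_{n+1}-q\rangle$ by (2.1), we obtain
$$r_{n+1}^2\le\big[(1-2\sigma\alpha_n)r_n-\theta e_n\big]r_{n+1}+\alpha_n\langle g,x_{n+1}-q\rangle. \tag{3.3}$$

Let $\varepsilon>0$. We claim that
$$r_{n+1}\le\max\{\varepsilon,(1-\sigma\alpha_n)r_n\}\quad\text{for all large }n. \tag{3.4}$$
Suppose that the inequality fails on an infinite set $J$. For $n\in J$, divide (3.3) by $r_{n+1}>\varepsilon$ and use $r_{n+1}>(1-\sigma\alpha_n)r_n$. This gives
$$\sigma\alpha_nr_n+\theta e_n<\alpha_n\frac{\langle g,x_{n+1}-q\rangle}{r_{n+1}}\le\alpha_n\|g\|. \tag{3.5}$$
Thus $\alpha_n>0$ and $r_n<\|g\|/\sigma$ on $J$, and $e_n\to0$ along $J$. After shrinking $J$, we may assume that $x_n\rightharpoonup w$ along $J$. Lemma 2.3(2) shows that $w\in F$ and that, along $J$,
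$$\|x_{n+1}-x_n\|\le\|\hat x_n-x_n\|\le\|t_n-x_n\|+\alpha_n\|\gamma f(x_n)-At_n\|\to0.$$
Consequently $x_{n+1}\rightharpoonup w$ and $r_{n+1}-r_n\to0$ along $J$. But (3.5) also gives $\sigma r_nr_{n+1}<\langle g,x_{n+1}-q\rangle$. In the limit,
$$\sigma\varepsilon^2\le\langle g,w-q\rangle,$$
which contradicts (3.1). This proves the claim.

If (3.4) holds from the index $m$ on, induction yields
$$r_{n+1}\le\max\Big\{\varepsilon,\ r_m\prod_{j=m}^n(1-\sigma\alpha_j)\Big\}\qquad(n\ge m).$$
The product tends to $0$ because $\sum_j\alpha_j=\infty$. As $\varepsilon$ is arbitrary, $x_n\to q$. Lemma 2.3(1) then gives $y_n\to q$ and $z_n\to q$. $\square$

**Remark 3.2.** Theorem 3.1 contains [6, Theorem 3.1] with the necessary correction $\gamma<\bar\gamma/\rho$. Indeed, (C3) implies $1-\beta_n\ge(1+\beta_n)\gamma_n-2\beta_n>d$, so (C1)–(C5) imply (H1)–(H3). The variational inequality is printed in [6] with $Ap$ in place of $Aq$. That form follows from (3.1), since $\langle A(p-q),p-q\rangle\ge0$.

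We did not use (C4), the summability in (C5), the lower bound in (C2), any restriction on $\gamma_n\in[0,1]$, the bounds $\sup_k\mu_k<1$ and $\|A\|\le1$, or the self-adjointness of $A$. Unlike the weighted estimates of [14], our argument is qualitative and provides no rate of convergence.

**Example 3.3.** The value $\gamma=\bar\gamma/\rho$ cannot be allowed. Take $H=C=\mathbb R$, $T_k=A=I$, $B=0$ and $f(x)=(x+1)/2$, with $\bar\gamma=1$, $\alpha=\rho=1/2$ and $\gamma=2$. Let
$$\alpha_n=\frac1{n+1},\qquad\beta_n=0,\qquad\gamma_n=1,\qquad\delta_n=\lambda_n=\mu_n=\frac12.$$
All the printed hypotheses of [6, Theorem 3.1] hold. However, $t_n=x_n$ and $x_{n+1}=x_n+\alpha_n$, so $x_n\to\infty$.

## 4. Applications

The two applications given in [6] carry over under the weaker conditions.

**Theorem 4.1.** *Assume the hypotheses of Theorem 3.1 with $C=H$. Then $F=\bigcap_kF(T_k)\cap B^{-1}(0)$, and the sequences generated by (1.2)–(1.4), with $t_n=y_n-\lambda_nBy_n$ and $x_{n+1}=\hat x_n$, converge strongly to the solution $q\in F$ of (3.1).*

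*Proof.* Here $P_C=I$ and $\mathrm{VI}(B,H)=B^{-1}(0)$, so Theorem 3.1 applies. $\square$

**Definition 4.2.** For $\kappa\in[0,1)$, a mapping $S:C\to H$ is *$\kappa$-strictly pseudocontractive* if
$$\|Su-Sv\|^2\le\|u-v\|^2+\kappa\|(I-S)u-(I-S)v\|^2\quad\text{for all }u,v\in C.$$

Expanding the left side shows that this holds exactly when $I-S$ is $\frac{1-\kappa}2$-inverse-strongly monotone.

**Theorem 4.3.** *Let $C$, $T_k$, $\mu_k$, $f$, $A$, $\gamma$ and the sequences $\alpha_n,\beta_n,\gamma_n,\delta_n$ be as in Theorem 3.1. Let $S_i:C\to H$ be $\kappa_i$-strictly pseudocontractive for $1\le i\le N$, and suppose that*
$$F:=\bigcap_{k=1}^\infty F(T_k)\cap\bigcap_{i=1}^NF(S_i)\ne\emptyset.$$
*Put $\kappa=\max_i\kappa_i$, let $\varphi_i>0$ with $\sum_i\varphi_i=1$, and let $\lambda_n\in[a,b]\subset(0,1-\kappa)$. Then the sequences generated by (1.2)–(1.5), with*
$$t_n=P_C\Big((1-\lambda_n)y_n+\lambda_n\sum_{i=1}^N\varphi_iS_iy_n\Big), \tag{4.1}$$
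*converge strongly to the solution $q\in F$ of (3.1).*

*Proof.* Let $B=\sum_i\varphi_i(I-S_i)$. Then (4.1) reads $t_n=P_C(y_n-\lambda_nBy_n)$, and $B$ is $\frac{1-\kappa}2$-inverse-strongly monotone by convexity of $\|\cdot\|^2$. Common fixed points of the $S_i$ are zeros of $B$, and so lie in $\mathrm{VI}(B,C)$. Conversely, if $w\in\mathrm{VI}(B,C)$ and $p\in F$, then
$$0\ge\langle Bw,w-p\rangle\ge\frac{1-\kappa}2\sum_{i=1}^N\varphi_i\|w-S_iw\|^2.$$
Hence $\mathrm{VI}(B,C)=\bigcap_iF(S_i)$, and Theorem 3.1 applies. $\square$

**Remark 4.4.** In [6, (4.8)] the sum in (4.1) is printed with a minus sign. The plus sign is the one that corresponds to $y_n-\lambda_nBy_n$.
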